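# The Burn-In Cost of a Single Pseudo-Sample in Approximate Bayesian Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When cost is measured by asymptotic variance, one pseudo-sample per iteration is known to be within a factor of two of optimal for nonnegative definite ABC-MCMC chains. We determine how far this conclusion extends to burn-in. We take the uniform kernel and a finite parameter space, and let $t_M$ be the worst-start total variation mixing time of the parameter with $M$ pseudo-samples. For lazy nearest-neighbour proposals in $\mathbb Z^D$, the conclusion holds up to a constant when $D=1$ and fails for every $D\ge2$. There $t_1$ can be as large as $t_2^{D+1-o(1)}$, this exponent is optimal, and the polynomial orders of $t_1,t_2,\dots$ obey no other constraint. The examples use steep priors, which we show to be necessary for $t_1$ to be polynomially larger than $t_2$. For unrestricted proposals and each fixed $t$, the largest $t_1$ compatible with $t_M\le t$ is of order $M^t$.

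## 1 Introduction

Approximate Bayesian computation (ABC) replaces evaluation of a likelihood by simulation. Given a parameter $x\in\Theta$ with prior $\pi$, one draws a pseudo-sample $Y$ from the model and compares a summary $\eta(Y)$ with that of the data. With the uniform kernel, all that matters is whether $Y$ is a *hit*, meaning $\|\eta(Y)-\eta(Y_{\rm obs})\|<\epsilon$. If $\tau(x)$ is the probability of a hit, the target is $\mu(x)=\pi(x)\tau(x)/Z$, where $Z\le1$ is a normalizing constant.

Algorithm 1 is the usual Markov chain Monte Carlo (MCMC) method for this target (Marjoram et al., 2003; Andrieu and Roberts, 2009). We write $Q_M$ for its transition kernel.

> **Algorithm 1: one step of ABC-MCMC with $M$ pseudo-samples.**
> The state is $(x,k)$, where $k\ge1$ is the stored number of hits.
>
> 1. Propose $y\sim q(x,\cdot)$.
> 2. Draw $M$ independent pseudo-samples at $y$, and let $l$ be the number of hits.
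> 3. Move to $(y,l)$ with probability $\min\{1,r(x,y)\,l/k\}$, where $r(x,y)=\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}$. Otherwise stay at $(x,k)$.

Bornn, Pillai, Smith and Woodard (2017) compared the asymptotic variances $v(f,Q_M)$ of functions $f$ of the parameter. For nonnegative definite $Q_M$ they proved
$$v(f,Q_1)\le(2M-1)\,v(f,Q_M).\tag{1}$$
A step of $Q_M$ costs $M$ simulations, so tuning $M$ saves at most a factor of two. They noted that this accounting leaves out burn-in, and that a different measure is needed when the aim is only to locate a mode.

We ask how much of (1) survives for such a measure, the mixing time $t_M$. For nearest-neighbour proposals the answer depends on the number $D$ of parameters. With one parameter, $t_1\le CMt_M$ (Proposition 2). With two, passing from $M=2$ to $M=1$ can cube the mixing time, up to logarithms. In general the sharp exponent is $D+1$ (Theorems 3 and 4). Within this limit the dependence on $M$ is arbitrary (Corollary 5). For example, there are planar models whose mixing time is $R^{1+o(1)}$ for each prime $M$ and $R^{3+o(1)}$ for every other $M$, although all of them satisfy (1). For unrestricted proposals the loss can be exponential in $t_M$ (Theorem 6).

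Earlier comparisons between values of $M$ have found little to gain from tuning. Andrieu and Vihola (2016) showed that $v(f,Q_M)$ is nonincreasing in $M$. Sherlock, Thiery and Lee (2017) extended (1) to averages of general unbiased estimators, and gave an example in which $M=2$ wins by a constant factor. Lee and Łatuszyński (2014) gave conditions under which geometric ergodicity fails for every fixed $M$. Andrieu, Lee, Power and Wang (2022) obtained convergence bounds in which averaging changes the constants but not the rate.

Our examples are closest to work on the sensitivity of mixing times. Ding and Peres (2013) showed that a bounded change of edge weights can change the order of the mixing time of a random walk. Hermon and Peres (2018) showed that on bounded-degree graphs it can be squared, and no more. On trees the order cannot change (Peres and Sousi, 2015). From the first two papers we borrow the idea of shortcuts that one walk finds and another misses, which they trace to Benjamini (1991). We combine it with a long winding ascent of the kind used by Horn, Goldberg and Deb (1994) to slow down hill climbers. In our setting the graph is a lattice box, the only perturbation available is a change of $M$, and one model must give prescribed behaviour for many values of $M$.

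## 2 Burn-In of ABC-MCMC

A *model* consists of a finite set $\Theta$ with $|\Theta|\ge2$, a positive prior $\pi$, hit probabilities $\tau(x)\in(0,1]$, and an irreducible proposal $q$ with $q(x,y)>0$ if and only if $q(y,x)>0$. Every such $\tau$ arises in ABC, for instance from one Bernoulli observation.

A *lattice model* of dimension $D$ is one in which $\Theta$ is a connected subset of $\mathbb Z^D$ and $q(x,y)=1/(4D)$ for each neighbour $y\in\Theta$ of $x$. The remaining mass, which is at least $1/2$, is placed on $x$.

Let $b_x$ be the $\mathrm{Bin}(M,\tau(x))$ mass function. The states of $Q_M$ are the pairs $(x,k)$ with $k\ge1$ and $b_x(k)>0$. The chain is reversible with respect to $\mu(x)\nu_x(k)$, where
$$\nu_x(k)=\frac{k\,b_x(k)}{M\tau(x)}$$
is the law of $1+\mathrm{Bin}(M-1,\tau(x))$. Writing $\theta_s$ for the parameter after $s$ steps, define
$$t_M=\min\big\{t\ge1:\ \|\mathbb P_{x,k}(\theta_s\in\cdot)-\mu\|_{\rm TV}\le\tfrac14\ \text{ for all }s\ge t\text{ and all states }(x,k)\big\}.$$
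Thus $t_1$ is the usual mixing time of $Q_1$. Burn-in takes $Mt_M$ simulations in serial, or $t_M$ rounds on $M$ processors. The analogue of (1) would be $t_1\le CMt_M$.

We begin with the comparisons that do hold. For $1\le k\le M$ and $0\le l\le M$,
$$\frac lM\min\{1,r\}\le\min\{1,rl/k\}\le l\min\{1,r\}.\tag{2}$$
Let $c_M(x,y)$ be the stationary probability of being at $x$ and accepting a proposal of $y$, where $y=x$ is allowed. It is symmetric in $x$ and $y$, and (2) gives
$$c_M(x,y)\le Mc_1(x,y),\qquad c_1(x,y)=\mu(x)q(x,y)\tau(y)\min\{1,r(x,y)\}.\tag{3}$$
Let $\mathcal E_M(g)=\langle g,(I-Q_M)g\rangle$ be the Dirichlet form, and let $\gamma_M=\inf_g\mathcal E_M(g)/\mathrm{Var}(g)$ be the spectral gap. Part (b) of the next lemma is close to results of Andrieu and Vihola (2015, 2016). We include a proof in the form we need.

**Lemma 1.** *(a) In every model, $\gamma_1\ge1/(2Mt_M)$.*

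*(b) In every lattice model, $Q_M$ is nonnegative definite and $\gamma_1/4\le\gamma_M\le M\gamma_1$.*

*Proof.* (a) Assume $t=t_M$ is finite. At stationarity, the conditional law of $\theta_t$ given $\theta_0$ is a $\mu$-reversible kernel. Any two of its rows are within $1/2$ in total variation, so its nontrivial eigenvalues are at most $1/2$. For a function $g$ of the parameter,
$$\tfrac12\mathrm{Var}_\mu(g)\le\langle g,(I-Q_M^t)g\rangle\le t\,\mathcal E_M(g)\le tM\,\mathcal E_1(g).$$
Here we used $1-\lambda^t\le t(1-\lambda)$ on $[-1,1]$, and then (3).

(b) The stationary probability of an accepted move from $(x,k)$ to $(y,l)$ is
$$\frac{1}{MZ}\,q(x,y)\cdot b_x(k)b_y(l)\cdot\min\{\pi(x)k,\pi(y)l\}.$$
This is an entrywise product of three nonnegative definite matrices. Rejections add a nonnegative diagonal, so $Q_M$ is nonnegative definite. The bound $\gamma_M\le M\gamma_1$ follows from (3).

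By (2), the displayed probability is at least $c_1(x,y)\nu_x(k)\nu_y(l)$. Let $\bar g(x)$ and $V(x)$ be the mean and variance of $g(x,\cdot)$ under $\nu_x$, and put $\alpha(x)=\sum_yc_1(x,y)/\mu(x)$. Then
$$\mathcal E_M(g)\ge\tfrac12\sum_{x,y}c_1(x,y)\big[\{\bar g(x)-\bar g(y)\}^2+V(x)+V(y)\big]\ge\gamma_1\mathrm{Var}_\mu(\bar g)+\mu(\alpha V).$$
Since $\mathrm{Var}(g)=\mathrm{Var}_\mu(\bar g)+\mu(V)$, it suffices to show $\alpha\ge\gamma_1/4$. Testing $\gamma_1$ on the indicator of $x$ gives
$$\gamma_1\mu(x)\{1-\mu(x)\}\le\sum_{y\ne x}c_1(y,x)\le\{1-\mu(x)\}\tau(x).\tag{4}$$
If $\mu(x)\le1/2$, the first inequality gives $\alpha(x)\ge\gamma_1/2$. Otherwise $\tau(x)\ge\gamma_1/2$, and $\alpha(x)\ge q(x,x)\tau(x)\ge\gamma_1/4$. ∎

In particular, every lattice model satisfies (1). In one dimension, its analogue for burn-in is also true.

**Proposition 2.** *There is an absolute constant $C$ such that $t_1\le CMt_M$ for every $M$ and every lattice model with $D=1$.*

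Our main result shows that in any higher dimension the mixing times can be prescribed separately for each $M$.

**Theorem 3.** *Fix $D\ge2$ and $N\ge2$. There are constants $c,C>0$, depending only on $D$ and $N$, with the following property. For every integer $R\ge C$ and all*
$$T_1,\dots,T_N\in\big[R,\ R^{D+1}/\log^2R\big],$$
*there is a lattice model on a box of side $R$ in $\mathbb Z^D$ such that*
$$cT_M\le t_M\le CT_M\qquad(M=1,\dots,N).$$
*If every $T_M$ is at most $R^D/\log R$, the model can be chosen with $\tau\ge1/2$.*

Taking $T_2=R$ and $T_1=R^{D+1}/\log^2R$ makes $t_1$ of order $t_2^{D+1}/\log^2t_2$. Exchanging these choices shows that a second pseudo-sample can do equally great harm, although it never increases an asymptotic variance.

The next theorem shows that the exponent $D+1$ cannot be raised, and that a large loss from using $M=1$ requires a steep prior. Write $\pi_{\min}=\min_x\pi(x)$.

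**Theorem 4.** *In every lattice model of dimension $D$, and for all $M,N\ge1$,*
$$t_N\le48\cdot3^D\,NM\,t_M^{D+1}.\tag{5}$$
*Moreover, for an absolute constant $C$,*
$$t_1\le CMt_M\log(Mt_M/\pi_{\min}).\tag{6}$$

Proposition 2 and Theorems 3 and 4 are proven in Appendix A. The models built there have $\log(1/\pi_{\min})=O(R^D\log R)$, so (6) is also attained up to logarithmic factors. Together the two theorems identify all possible polynomial orders.

**Corollary 5.** *Let $D\ge2$ and let $a_1,a_2,\dots$ be positive numbers. The following are equivalent.*

1. *There are lattice models of dimension $D$, indexed by $j$, and numbers $L_j\to\infty$, such that $t_M=L_j^{a_M+o(1)}$ as $j\to\infty$ for each fixed $M$.*
2. *$\sup_Ma_M\le(D+1)\inf_Ma_M$.*

*Proof.* If the first statement holds, (5) gives $a_N\le(D+1)a_M$ for all $M$ and $N$.

If the second holds, then $\inf_Ma_M>0$. Replacing $L_j$ by a power of itself, we may assume that the infimum is $1$. Apply Theorem 3 with $N=j$, $R=L_j$ and $T_M=\min\{R^{a_M},R^{D+1}/\log^2R\}$. Choose the integer $L_j\ge j$ so large that the theorem applies and its constants lie in $[L_j^{-1/j},L_j^{1/j}]$. ∎

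The bound (5) relies on the polynomial volume growth of the lattice. To see what happens without it, let $\Phi(M,t)$ be the supremum of $t_1$ over all models, with any proposal, in which $t_M\le t$.

**Theorem 6.** *For all integers $M\ge2$ and $t\ge1$,*
$$\Big(\frac{M}{12\,t\log(12t)}\Big)^t\le\Phi(M,t)\le3tM^t.$$
*For $t\ge300$ we also have $\Phi(M,t)\ge M^{t/2400}$.*

So for each fixed $t$, a burn-in that $Q_M$ completes with $Mt$ simulations can cost $Q_1$ of order $M^t$, and no more. The loss can be exponential in $t$ already when $M=2$. The proof is in Appendix B.

### 2.1 How the examples work

In all our examples the posterior has one dominant mode, so burn-in amounts to finding it. Call $h:\Theta\to\mathbb Z$ a *height* if it has a unique maximizer $x^*$, and $h(x)\ne h(y)$ whenever $x\ne y$ and $q(x,y)>0$. The *ascent chain* $A_M$ moves from $x$ to each $y$ with $h(y)>h(x)$ with probability
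$$q(x,y)\big\{1-(1-\tau(y))^M\big\},\tag{7}$$
and otherwise stays at $x$. Let $\sigma$ be its hitting time of $x^*$.

**Lemma 7.** *Fix integers $M,t\ge1$, and let $\kappa$ be the largest ratio $q(x,y)/q(y,x)$ over pairs with $q(x,y)>0$. Take $\pi\propto B^{h}$, where*
$$B\ge100\Big\{t\kappa M+\frac{|\Theta|}{\tau(x^*)\min_k\nu_{x^*}(k)}\Big\}$$
*and the minimum is over the states $(x^*,k)$.*

*(a) If $\mathbb P_x(\sigma>t)\le1/5$ for every $x$, then $t_M\le t$.*

*(b) If $\mathbb P_x(\sigma>t)\ge1/2$ for some $x$, then $t_M>t$.*

*Proof.* An uphill proposal has $r\ge B/\kappa\ge M$, so it is accepted exactly when $l\ge1$. A downhill proposal is accepted with probability at most $\kappa M/B$. Hence $(\theta_s)_{s\le t}$ can be coupled to agree with $A_M$, except with probability $1/100$.

Also $\{1-\mu(x^*)\}/\mu(x^*)\le|\Theta|/\{B\tau(x^*)\}\le1/100$. By stationarity, a chain started at $(x^*,k)$ is away from $x^*$ at any given time with probability at most
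$$\frac{1-\mu(x^*)}{\mu(x^*)\nu_{x^*}(k)}\le\frac1{100}.$$
In case (a), the strong Markov property bounds the total variation distance by $1/5+3/100<1/4$ at every time $s\ge t$. In case (b), $\mathbb P(\theta_t=x^*)\le0.51$ while $\mu(x^*)\ge0.99$. ∎

By (7), changing $M$ changes the odds with which the chain chooses between two uphill neighbours. A short run of such choices therefore acts as a test of the value of $M$. We arrange these tests along a long uphill track, and attach a shortcut to the mode wherever a test is passed.

## 3 Discussion

The factor of two in (1) has no counterpart for worst-start burn-in once there are two parameters. In Theorem 3 the best value of $M\le N$ can be any prescribed one, with every other value costing polynomially more. Asymptotic variances and spectral gaps cannot reveal this, since they agree across these values up to constant factors.

The results also show where a single pseudo-sample remains safe. It loses at most a constant factor in one-dimensional lattice models. Under a uniform prior in fixed dimension it loses at most a logarithmic factor, by (6) and the bound $|\Theta|\le(3t_M)^D$ proven below. A chain $Q_1$ started from an exact draw from $\mu$ needs no burn-in at all.

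Our examples are worst cases, and as in (1) the proposal is held fixed while $M$ varies. We have not determined the correct logarithmic factor in Theorem 3, or whether the exponent $D+1$ persists for Gaussian random walks on $\mathbb R^D$.

## Appendix A: Proofs

### Proof of Proposition 2

Write $\Theta=\{0,\dots,n\}$, and choose $m$ with $\mu[0,m]\ge1/2$ and $\mu[m,n]\ge1/2$. The kernel $Q_1$ is a birth and death chain with holding probabilities at least $1/2$. For such chains, Theorem 1.1 of Chen and Saloff-Coste (2013) gives $t_1\le CH$ with $C$ absolute, where
$$H=\max\Big\{\sum_{x<m}\frac{\mu[0,x]}{c_1(x,x+1)},\ \sum_{x>m}\frac{\mu[x,n]}{c_1(x,x-1)}\Big\}.$$
By symmetry, it suffices to bound the first sum by $32Mt_M$.

Fix $x<m$. Let $F(z)$ be the expected time for $Q_M$, started at a state $z$, to reach the parameter $x+1$. Let $a(k,z)$ be the probability of proposing and accepting $z$ from $(x,k)$. A first-step decomposition gives
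$$F(x,k)=\frac{1+\sum_za(k,z)F(z)}{\sum_za(k,z)}.$$
For $k\le k'$ we have $a(k',z)\le a(k,z)\le(k'/k)\,a(k',z)$. Therefore, for all $k$ and $k'$,
$$F(x,k)\le\big(k/k'+k'/k\big)F(x,k').\tag{8}$$

On a move from $(y,k)$ into $x$, the new hit count $K$ has mass function proportional to $b_x(l)\min\{1,r(y,x)l/k\}$. By monotonicity of likelihood ratios, this law lies stochastically between $b_x$ and $\nu_x$. Put $\lambda=\max\{1,M\tau(x)\}$ and let $L\sim b_x$. Since $K\ge1$,
$$\mathbb EK\le2\lambda,\qquad\mathbb E\frac1K\le\mathbb E\frac2{K+1}\le\mathbb E\frac2{L+1}\le\frac2\lambda.\tag{9}$$
These bounds also hold for mixtures of such laws, and for $\nu_x$.

Let $K^+$ be the hit count on a stationary entry into $x$ from $x+1$. Kac's formula, applied to excursions into $\{\theta\le x\}$, gives
$$\mathbb EF(x,K^+)=\frac{\mu[0,x]}{c_M(x,x+1)}.$$
Now start the chain at $0$ with hit count drawn from $\nu_0$, and let $K^-$ be the hit count on its first visit to $x$. By (8) and (9),
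$$\mathbb EF(x,K^+)\le\big(2\lambda/k'+2k'/\lambda\big)F(x,k')\quad\text{for every }k'.$$
Divide by the bracket and average over $k'=K^-$. Jensen's inequality and (9) give $\mathbb EF(x,K^-)\ge\mathbb EF(x,K^+)/8$.

Summing over $x<m$ and using (3), the expected time to reach $m$ is at least
$$\frac1{8M}\sum_{x<m}\frac{\mu[0,x]}{c_1(x,x+1)}.$$
This expected time is also at most $4t_M$, because $\mathbb P(\theta_{t_M}\ge m)\ge1/4$ from every state. ∎

### Proof of Theorem 3

Constants depend only on $D$ and $N$, and $R$ is assumed large. We construct hit probabilities and a height, and then apply Lemma 7. Put $g=R$ for the first assertion of the theorem, and $g=1$ for the second.

**Step 1: a test for the number of pseudo-samples.** A *fork* is a point with exactly two higher neighbours, one to its north and one to its east. At a fork of type I these have hit probabilities $3/4$ and $1$, respectively. At a fork of type II they have hit probabilities $1$ and $1/2$. With $z=2^{-M}$, (7) shows that $A_M$ leaves to the north with probability
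$$p_{\rm I}(z)=\frac{1-z^2}{2-z^2}\qquad\text{or}\qquad p_{\rm II}(z)=\frac1{2-z}.$$
Both lie in $[3/7,2/3]$.

The function $\psi(z)=2z(2-z)^2/(2-z^2)^2$ is strictly increasing on $[0,1/2]$. For $1\le m\le N+1$, set
$$\alpha_m=\frac1{1+\psi(2^{-m})},\qquad\phi_m=\alpha_mp_{\rm I}+(1-\alpha_m)p_{\rm II}.$$
Differentiation gives
$$\phi_m'(z)=\frac{\alpha_m}{(2-z)^2}\big\{\psi(2^{-m})-\psi(z)\big\}.$$
So $\phi_m$ has its unique maximum over $[0,1/2]$ at $2^{-m}$. Choose $\delta\in(0,1/16)$, depending only on $N$, such that
$$\phi_m(2^{-M})\le\phi_m(2^{-m})-4\delta\quad\text{for all distinct }m,M\le N+1.$$

Let $n=\lceil\delta^{-2}D\log R\rceil$. *Test $m$* consists of $n$ successive forks, of which the first $\lfloor\alpha_mn\rfloor$ have type I and the rest have type II. It is passed if the number of north steps is at least
$$n_2=\big\lceil\{\phi_m(2^{-m})-2\delta\}\,n\big\rceil\in[1,n].$$
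Under $A_M$, that number is a sum of independent Bernoulli variables with mean within $1$ of $n\phi_m(2^{-M})$. Hoeffding's inequality shows that, except with probability $e^{-2\delta^2n}\le R^{-2D}$,
$$A_M\text{ passes test }m\text{ if and only if }M=m.\tag{10}$$

**Step 2: a planar cell that performs test $m$.** Put $n_1=n+1-n_2$ and $w=2n+2$. An *$m$-cell* with entrance $(0,0)$ has two parts.

- The *board* consists of the forks $(2i,2j)$, for $0\le i<n_1$ and $0\le j<n_2$, together with their north and east neighbours. The fork $(2i,2j)$ has type I if $i+j<\lfloor\alpha_mn\rfloor$, and type II otherwise.
- The *drain* is the path that runs south from $(2n_1,2n_2-2)$ to $(2n_1,0)$ and then east to $(w-1,0)$. Its last point, the *gate*, has hit probability $1/g$.

Above the cell lies its *roof*, the rectangle $[0,2n_1-2]\times[2n_2,w-1]$. Order the points of the board by their coordinate sum, breaking ties arbitrarily. Follow them by the points of the drain, in path order.

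```
U U U U U . . . . .
^ . ^ . ^ . . . . .
F > F > F > v . . .
^ . ^ . ^ . v . . .
F > F > F > > > > G
```

*Figure 1. A cell with $n_1=3$ and $n_2=2$, entered at the lower left. F marks a fork, G the gate, and U the bottom of the roof. Arrows point uphill.*

A walk from the entrance that follows this order reaches the roof exactly when it chooses north $n_2$ times before choosing east $n_1$ times. Since $n_1+n_2=n+1$, this is the event that it passes test $m$. Otherwise it leaves through the gate. It makes at most $3w$ moves in the cell.

**Step 3: packing the cells.** Let $\Theta=\{-2,\dots,R-3\}^D$. Put $\rho=\lfloor R/(2w+8)\rfloor$ and $H=\rho(w+4)\le R/2$.

A *row* consists of $\rho$ cells, with entrances $(0,0),(w,0),\dots,((\rho-1)w,0)$, followed by the corridor with corners
$$(\rho w,0)\to(\rho w,w+2)\to(0,w+2)\to(0,w+3).$$
The *highway* of the row is the segment $[-2,\rho w-2]\times\{w\}$. It touches every roof of the row, and is at distance at least two from all cells and corridors.

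A *sheet* consists of $\rho$ rows, translated by $(0,j(w+4))$ for $0\le j<\rho$. Each corridor thus leads to the first entrance of the next row. Extend the last corridor by one point, to $(0,H)$.

If $D=2$ we use one sheet. If $D\ge3$, place a sheet at each value $\xi\in\{0,4,\dots,4(\lfloor R/8\rfloor-1)\}^{D-2}$ of the remaining coordinates. List these values in snake order, so that consecutive ones are $\xi$ and $\xi+4e$ for a signed unit vector $e$. Join consecutive sheets by the corridor with corners
$$(0,H,\xi)\to(0,H,\xi+2e)\to(0,0,\xi+2e)\to(0,0,\xi+4e).$$
Such a corridor touches the sheets only at its ends. Different joining corridors lie over the interiors of different edges of the grid $4\mathbb Z^{D-2}$, so they do not touch each other.

The cells and corridors, in this order, form the *track*. The number of cells is
$$J=\rho^2\lfloor R/8\rfloor^{D-2}\ge cR^D/\log^2R.$$

Let $U$ be the union of the face $\{x_1=-2\}$ of $\Theta$, all highways, all roofs, and the west neighbour of the last point of the track. Let $x^*=(-2,\dots,-2)$. Every $x\in U$ is joined to $x^*$ within $U$ by a shortest path of some length $d_U(x)\le DR$. The track touches $U$ only at the tops of the boards and at its own last point.

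Call the remaining points of $\Theta$ the *background*. Set $\tau=1$ wherever it has not been specified, and define
$$h(x)=\begin{cases}-\|x-x^*\|_1,&x\text{ in the background},\\ \text{the position of }x\text{ in the track},&x\text{ in the track},\\ R^D+DR-d_U(x),&x\in U.\end{cases}$$
The three cases have disjoint ranges, in increasing order. Since the lattice is bipartite, neighbours within $U$ or within the background have different values of $h$. So $h$ is a height.

The ascent chain makes at most $DR$ moves in the background, follows the track as in Step 2, and makes at most $DR$ moves in $U$. Any of these stages may be absent.

Every point other than $x^*$ and the predecessors of gates has a higher neighbour with $\tau\ge1/2$. For a background point the west neighbour serves, since the point east of a gate is on the track. The mean waiting time at all these points is at most $8D$. At the predecessor of a gate it is at most $4Dg$.

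**Step 4: choosing the tests.** Put $W=\max\{w,g\}\le R$ and $s_m=\lceil T_m/W\rceil$. Under either assertion of the theorem, $s_m\le CJ$. For $m\le N$, let the cells numbered $Njs_m+m$, for $j\ge1$, be $m$-cells. These sets are disjoint, because they lie in different residue classes modulo $N$. Let all other cells be $(N+1)$-cells. Now fix $M\le N$.

*Upper bound.* Start $A_M$ anywhere, and let $G$ be the number of cells it visits. Each visited cell after the first is entered at its entrance. Any $N(s_M+1)$ consecutive cells include an $M$-cell. By (10), such a cell sends the chain from its entrance to $U$ with probability at least $1/2$. Hence $\mathbb EG\le1+2N(s_M+1)$.

Each cell takes expected time $O(W)$. Corridors have length $O(R)=O(\rho w)$ and occur only after every $\rho$th cell. Therefore
$$\mathbb E\sigma\le C(R+W\,\mathbb EG)\le C'T_M.$$
By Markov's inequality, the hypothesis of Lemma 7(a) holds with $t=\lceil5C'T_M\rceil$.

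*Lower bound.* Start $A_M$ at the first entrance, and put $s=\min\{s_M,J\}\ge cs_M$. None of the first $s$ cells is an $M$-cell. By (10), with probability at least $1-JR^{-2D}\ge3/4$, the chain passes through all $s$ of their gates before reaching $U$. Let $t=\lfloor sW/(4N)\rfloor$.

If $g=1$, then $W=w$, and crossing $s$ cells takes at least $sw>t$ steps. If $g=R$, then at each step the chance of moving onto a gate is at most $N/R$. By Markov's inequality, the chain enters $s$ gates by time $t$ with probability at most $tN/(Rs)\le1/4$. In both cases $\mathbb P(\sigma>t)\ge1/2$, and $t\ge cT_M$.

Finally, $\kappa=1$ and $\tau(x^*)=1$, so the only state over $x^*$ is $(x^*,M)$. Thus $B=R^{D+2}$ meets the condition of Lemma 7 for all the values of $M$ and $t$ used above. The lemma gives $cT_M\le t_M\le CT_M$. The range of $h$ is $O(R^D)$, so $\log(1/\pi_{\min})=O(R^D\log R)$. ∎

### Proof of Theorem 4

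We first show that a reversible, nonnegative definite chain $P$ with $n$ states and gap $\gamma$ has mixing time at most $6n/\gamma$. A bound of this form is due to Jerison (2013, Theorem 1.3). We give a short argument to keep the proof self-contained.

Let $A=P^{\lceil2/\gamma\rceil}$ act on signed measures of total mass zero. Its eigenvalues $e_1,\dots,e_{n-1}$ there lie in $[0,1/5]$. Newton interpolation of $z^{2n}$ at these points, together with the Cayley–Hamilton theorem, gives
$$A^{2n}=\sum_{j=0}^{n-2}d_j\prod_{i=1}^j(A-e_iI),\qquad|d_j|\le\binom{2n}j5^{-(2n-j)}.$$
The bound on $d_j$ is the mean value theorem for divided differences. Each factor $A-e_iI$ has $\ell^1$ operator norm at most $6/5$. Hence
$$\|A^{2n}\|\le4^n\,5^{-n-2}\,(6/5)^n\le1/25.$$
Since $2n\lceil2/\gamma\rceil\le6n/\gamma$, the claim follows.

The laws of $\theta_{t_M}$ from any two starting points overlap. So any two points of $\Theta$ are within distance $2t_M$, and
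$$|\Theta|\le(2t_M+1)^D\le(3t_M)^D.$$
The chain $Q_N$ has at most $N|\Theta|$ states. By Lemma 1 it is nonnegative definite and $\gamma_N\ge1/(8Mt_M)$. This proves (5).

For (6), put $\gamma=1/(2Mt_M)\le\gamma_1$. If an initial law has density at most $K$ with respect to $\mu$, then $L^2$ contraction bounds its total variation distance after $s$ steps of $Q_1$ by $\sqrt K\,e^{-\gamma s}$. This handles a starting point $x$ with $\mu(x)>1/2$.

If $\mu(x)\le1/2$, then (4) shows that $Q_1$ leaves $x$ with probability at least $\gamma/2$ at each step. The law of its destination has density at most
$$\max_y\frac{2\tau(y)}{\gamma\mu(y)}\le\frac2{\gamma\pi_{\min}}.$$
In either case,
$$\|Q_1^{2s}(x,\cdot)-\mu\|_{\rm TV}\le e^{-\gamma s/2}+\Big(\frac2{\gamma\pi_{\min}}\Big)^{1/2}e^{-\gamma s}.$$
Since $\pi_{\min}\le1/2$, this gives (6). ∎

## Appendix B: Analysis of Unrestricted Proposals

We prove Theorem 6.

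**Upper bound.** Suppose $t_M\le t$. From any state $(x,k)$,
$$\mathbb P_{x,k}(\theta_1=y)\le MQ_1(x,y).$$
For $y\ne x$ this follows from the right side of (2). For $y=x$ it follows from the left side, which shows that $Q_M$ is at least as likely as $Q_1$ to leave $x$. By induction, $\mathbb P_{x,k}(\theta_t=y)\le M^tQ_1^t(x,y)$.

Under $Q_M$, the laws of $\theta_t$ from any two states share mass at least $1/2$. Any two rows of $Q_1^t$ therefore share mass at least $M^{-t}/2$. After $3M^t$ blocks of $t$ steps, $Q_1$ is within $e^{-3/2}<1/4$ of $\mu$.

**A family of examples.** Take an integer $\ell\ge1$ and numbers $\beta\in(0,1/2)$ and $p\in(0,1)$. Put
$$u_M=(1-\beta)\{1-(1-p)^M\}.$$
Assume $u_1<\beta$, and let $L=\lfloor(\beta/u_1)^\ell\rfloor$. The parameter space consists of a point $x^*$ and the triples $(i,j,\pm)$ with $0\le i\le L$ and $0\le j<\ell$.

Set $h(i,j,\pm)=i$ and $h(x^*)=L+1$. Set $\tau=1$ at triples with sign $-$, and $\tau=p$ at all other points. Define a proposal $q_0$ as follows.

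- From $(i,j,\pm)$ with $i<L$, with probability $1-\beta$, propose $(i+1,j+1,+)$. This is read as $x^*$ when $j+1=\ell$.
- From the same point, with probability $\beta$, propose $(i+1,\max\{j-1,0\},-)$.
- From $(L,j,\pm)$ and from $x^*$, propose $x^*$.

To obtain a model, mix $q_0$ with a small multiple of simple random walk on its underlying undirected graph, which is connected. Finite-time probabilities for the ascent chains are continuous in the mixing weight. It therefore suffices to check the hypotheses of Lemma 7 for $q_0$ with strict inequalities. We then fix a small enough weight, and finally a large enough $B$.

While $i<L$, the coordinate $j$ of $A_M$ increases with probability $u_M$ and, if positive, decreases with probability $\beta$. We regard $x^*$ as having $j=\ell$.

Start $A_1$ at $(0,0,-)$. For the first $L$ steps, $j$ is a birth and death chain absorbed at $\ell$, with reversing measure $(u_1/\beta)^j$ on $\{0,\dots,\ell-1\}$. At any given time it is therefore at $\ell-1$ with probability at most $(u_1/\beta)^{\ell-1}$. Hence
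$$\mathbb P(\sigma\le L)\le Lu_1(u_1/\beta)^{\ell-1}\le\beta<\tfrac12.$$
Lemma 7(b) gives
$$t_1\ge L+1\ge(\beta/u_1)^\ell.\tag{11}$$

**First lower bound.** The model with $\tau\equiv1$ and $q(x,\cdot)=\pi$ shows that $\Phi\ge1$. So we may assume $M>12t\log(12t)$. Take
$$\ell=t,\qquad\beta=\frac1{12t},\qquad p=\frac{\log(12t)}M.$$
Then $1-u_M\le\beta+e^{-pM}=1/(6t)$. From any start, $A_M$ reaches $x^*$ within $t$ steps with probability at least $5/6$. So $t_M\le t$ by Lemma 7(a). Since $\beta/u_1\ge M/\{12t\log(12t)\}>1$, the bound follows from (11).

**Second lower bound.** For $t\ge300$, take
$$\ell=\lfloor t/300\rfloor\ge t/600,\qquad\beta=3/8,\qquad p=1/M.$$
Then $u_M-\beta\ge\frac58(1-e^{-1})-\frac38>\frac1{50}$. So under $A_M$ the coordinate $j$ has drift at least $1/50$ at every point other than $x^*$, including those with $i=L$. Optional stopping gives $\mathbb E\sigma\le50\ell$. Thus $\mathbb P(\sigma>t)\le1/6$, and $t_M\le t$ by Lemma 7(a).

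Finally, $\beta/u_1=3M/5\ge M^{1/4}$ for $M\ge2$. By (11), $t_1\ge M^{t/2400}$. ∎
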